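# The Largest Sample Entropy of a Normalized Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sample entropy is defined as $\log(A/B)$, where $A$ and $B$ count the pairs of templates of lengths $m$ and $m+1$ that match within a tolerance $r$. It is usually computed after scaling the series to standard deviation 1, and white noise is often regarded as the input with the largest value. We study the true maximum over normalized series with $N$ templates and $B>0$. For fixed $m$, fixed $\epsilon\in(0,1)$ and small $r$, we show that, up to an additive constant, the maximum is $\log(N\min\{N,1/r\})$ when $N\le(1-\epsilon)N_*$ and drops to $(1+m/5)\log(1/r)$ when $N\ge(1+\epsilon)N_*$. Here $N_*$ is an explicit multiple of $r^{-(m+1)}$. In comparison, long records of continuously distributed white noise give at most $\log(1/r)+O(1)$. For fixed $r\le1/2$, the maximum for long records grows linearly in $m$ with slope $h(r)/5+\gamma$, where $h(r)$ is the entropy of a discrete Gaussian law and $\gamma\in(0.398,0.555)$ is a cube-packing constant. At $r=0.15$ and $m=4$, explicit long series have sample entropy above 4.42, against 2.47 for Gaussian white noise.

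**Keywords:** sample entropy; maximum entropy; white noise; sharp threshold; cube packing

## 1. Introduction

Sample entropy (SampEn) was introduced by Richman and Moorman [1] as a modification of the approximate entropy of Pincus [2], and it is widely used to measure the irregularity of signals. Its tolerance is normally a fixed fraction of the standard deviation. For example, Liu, Jiang and Xu [3] test their Monte Carlo algorithm on records normalized to standard deviation 1, with $r=0.15$ and $m=4,5$. They use uniform white noise as the most random input, and they assign the value $\log(N(N-1)/2)$ to a record without matches. That value is the upper bound given in [1], and it takes no account of the normalization. It is also commonly stated that SampEn is largest for white noise (see, for example, [4]).

The closest extremal results concern the Rényi entropy of order two, whose relation to SampEn is discussed by Lake [5]. The random vectors that maximize it under a moment constraint are known [6]. Bunte and Lapidoth [7] showed that, under a variance constraint, the supremum of the Rényi entropy rate of any order greater than one is the Shannon entropy of Gaussian white noise. However, a rate is an average of many increments of block entropy, whereas SampEn corresponds to a single increment. Distribution-free inequalities for matching probabilities were proved by Alon and Yuster [8] and by Li and Madiman [9], with constants given by packing numbers. These do not incorporate a variance constraint or overlapping templates. To our knowledge, the largest SampEn of a normalized series has not been determined.

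The purpose of this article is to find this maximum in two regimes. For fixed $m$ and small $r$, we determine it up to an additive constant at all lengths outside an arbitrarily narrow relative window around a threshold $N_*$. The maximum rises to about $(m+2)\log(1/r)$ before the threshold and falls to about $(1+m/5)\log(1/r)$ after it. For fixed $r\le1/2$ and long records, we express its growth rate in $m$ through one geometric constant that does not depend on $r$. In both regimes, the maximum exceeds the long-record value for white noise by an unbounded amount.

The rest of the article has four sections. Section 2 sets up the problem, and Section 3 states the main results, which are proved in Appendix A. Section 4 gives examples at commonly used parameters, and Section 5 concludes.

## 2. Sample Entropy of Normalized Time Series

This section fixes the notation and introduces the quantities that govern the maximum.

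Let $\mathbb Z_k:=\{1,\dots,k\}$. We write $\rho$ for the maximum distance between vectors, $|\cdot|$ for the Euclidean norm, and $\#$ for cardinality. Logarithms are natural. Let $m\ge1$, $N\ge3$, and
$$d:=m+1,\qquad n:=N+m,\qquad \kappa:=n/N.$$
A series $\mathbf u=(u_i:i\in\mathbb Z_n)$ is *normalized* if $\sum u_i=0$ and $\sum u_i^2=n$. Its templates are
$$\mathbf x_i:=(u_i,\dots,u_{i+m-1}),\qquad \mathbf y_i:=(u_i,\dots,u_{i+m}),\qquad i\in\mathbb Z_N.$$
Let $A$ and $B$ be the numbers of pairs $i<j$ with $\rho(\mathbf x_i,\mathbf x_j)\le r$ and $\rho(\mathbf y_i,\mathbf y_j)\le r$, respectively. When $B>0$, we set $\mathrm{SampEn}(\mathbf u,m,r):=\log(A/B)\ge0$. Series with $B=0$ are excluded, since their value is a convention. We study
$$H(N,m,r):=\max\{\mathrm{SampEn}(\mathbf u,m,r):\mathbf u\text{ is normalized and }B>0\}$$
and
$$H(m,r):=\limsup_{N\to\infty}H(N,m,r).$$
Normalizing $(0,\dots,0,1)$ shows that the maximum is over a nonempty set. It is convenient to use the match frequencies with self-matches included,
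$$p_A:=\frac{2A+N}{N^2},\qquad p_B:=\frac{2B+N}{N^2}.$$

Three quantities appear in the results. The first is the threshold
$$N_*:=\omega_d\,(d+2)^{d/2}\,r^{-d},$$
where $\omega_d$ is the volume of the Euclidean unit ball in $\mathbb R^d$.

The second is $h(r)$, the largest Shannon entropy of an integer-valued random variable $Z$ with $\mathrm E[Z^2]\le r^{-2}$. Adding to $Z$ an independent uniform variable on $[-1/2,1/2]$ and comparing with a Gaussian gives the standard bound
$$h(r)\le\tfrac12\log\big(2\pi e\,(r^{-2}+1/12)\big).\tag{1}$$

For the third, call a finite set *separated* if its distinct points satisfy $\rho>1$. Such a set consists of the centers of disjoint closed unit cubes. Let $e(S,T)$ be the number of pairs in $S\times T$ with $\rho\le1$, and define
$$\lambda_m:=\sup\frac{e(S,T)}{(\#S\,\#T)^{3/5}},\qquad \gamma:=\sup_{m\ge1}\frac{\log\lambda_m}{m},$$
where $S$ and $T$ range over the nonempty separated subsets of $\mathbb R^m$.

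## 3. Analysis of the Maximum

We first give inequalities that hold for every normalized series, and then determine the maximum in the two regimes. The proofs are deferred to Appendix A.

**Theorem 1.** *Let $0<r\le1$. Every normalized series satisfies*
$$p_A\le6\left(\frac{2^m\sqrt\kappa\;p_B}{r}\right)^{4/5}\tag{2}$$
*and*
$$p_B\ge e^{-\kappa d\,h(r)}.\tag{3}$$
*Consequently,*
$$H(m,r)\le\frac{m+1}{5}\,h(r)+\frac45\log\frac{2^m}{r}+\log6.\tag{4}$$
*Moreover, $B>0$ whenever $N>N_*(\kappa+r^2/12)^{d/2}$.*

For fixed $m$, (1) and (4) give $H(m,r)\le(1+m/5)\log(1/r)+O(1)$. The next theorem shows that this coefficient is exact and identifies the length at which it takes effect.

**Theorem 2.** *Fix $m\ge1$ and $0<\epsilon<1$. There are $r_0,C>0$, depending only on $m$ and $\epsilon$, such that the following hold for $0<r\le r_0$.*

*(i) If $3\le N\le(1-\epsilon)N_*$, then some normalized series has $B=0$, and*
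$$\big|H(N,m,r)-\log\big(N\min\{N,1/r\}\big)\big|\le C.$$

*(ii) If $N\ge(1+\epsilon)N_*$, then every normalized series has $B>0$, and*
$$\Big|H(N,m,r)-\Big(1+\frac m5\Big)\log\frac1r\Big|\le C.$$

The following informal calculation explains the fraction $1/5$. Fill a proportion $\delta$ of the record with blocks of $m$ zeros followed by a spike. The normalization permits spikes of height about $\delta^{-1/2}$, and hence about $\delta^{-1/2}/r$ distinguishable heights. These blocks contribute about $\delta^2$ to $p_A$ and $r\delta^{5/2}$ to $p_B$. The rest of the record contributes about $r^{m+1}$ to $p_B$. The two contributions to $p_B$ balance at $\delta=r^{2m/5}$, where $p_A/p_B$ has order $r^{-1-m/5}$.

When $m$ grows, a second effect matters. Matching is not transitive, so a template can match as many as $2^m$ templates that do not match each other. The constant $\gamma$ measures the resulting gain.

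**Theorem 3.** *For every fixed $0<r\le1/2$,*
$$\lim_{m\to\infty}\frac{H(m,r)}{m}=\frac{h(r)}5+\gamma.$$
*Furthermore,*
$$0.398<\tfrac25\log\big(2+2^{-1/2}\big)\le\gamma\le\tfrac45\log2<0.555.\tag{5}$$

In particular, at such a tolerance no bound independent of $m$ holds for long normalized records.

## 4. Examples

We illustrate the results, mainly at the parameters used in [3]. All values come from closed formulas rather than simulation.

### 4.1. White Noise

Consider independent samples from a continuous distribution with variance 1. Let $q$ be the probability that two samples differ by at most $r$. The empirical distribution of the templates converges almost surely to the product distribution, so $p_A\to q^m$, $p_B\to q^{m+1}$ and $\mathrm{SampEn}\to-\log q$. By (3), this limit is at most $h(r)$.

At $r=0.15$, inequality (1) gives $h(r)<3.32$. Uniform noise has $q=r/\sqrt3-r^2/12$ and Gaussian noise has $q=\operatorname{erf}(r/2)$. Both have sample entropy about 2.47.

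### 4.2. Series That Exceed White Noise

Let $r=0.15$ and $m\ge4$. Take the vectors $1.001\,(\mathbf x,z)$, where $z$ is an integer with $4\le|z|\le22$ and
$$\mathbf x\in\Big\{k+\frac z{100}:k=\pm\tfrac12,\pm\tfrac32,\pm\tfrac52\Big\}^m.$$
Together with their cyclic rotations, they form a separated set of $38\,d\,6^m$ points. The mean square of a coordinate is at most $1.001^2(3m+199)/d<42.3<r^{-2}$.

For each pair $z\ne z'$, exactly $11^m$ pairs of the unrotated vectors are within distance 1 in their first $m$ coordinates. Lemma A7, applied to the uniform distribution on the whole set, therefore gives explicit series showing that
$$\liminf_{N\to\infty}H(N,m,0.15)\ge\log\left(\frac{37}{m+1}\Big(\frac{11}6\Big)^m\right).$$
This exceeds 4.42 for $m=4$ and 4.84 for $m=5$. Both values are well above the bound 3.32 of Section 4.1.

### 4.3. Lengths That Guarantee a Match

For $m=2$ and $r=0.2$, we have $N_*\approx5854$, and Theorem 1 shows that every normalized series with $N\ge5900$ has $B>0$. For $m=4$ and $r=0.15$, we have $N_*\approx8.99\times10^6$, and $N\ge9.1\times10^6$ suffices.

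## 5. Conclusions

Normalization bounds the sample entropy of long records, but the bound is not set by white noise. For fixed $m$ and small $r$, the maximum for long records is $(1+m/5)\log(1/r)+O(1)$, and shorter records can have much larger values up to the sharp threshold $N_*$. For fixed $r\le1/2$, the maximum for long records grows in $m$ with slope $h(r)/5+\gamma$. The constructions show that a large value can be caused by a small, highly structured part of a record.

We have not determined the additive constants in Theorem 2, the behavior inside the threshold window, or the exact value of $\gamma$.

## Appendix A

This appendix proves Theorems 1–3. Put $s:=1/r$. We multiply every series by $s$, so that the tolerance is 1 and the variance is $s^2$. Write $\mathbf y_i=(\mathbf x_i,z_i)$. For a rescaled normalized series,
$$\sum_i z_i^2\le\kappa Ns^2,\qquad \sum_i|\mathbf y_i|^2\le d\kappa Ns^2.\tag{A1}$$

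Let $D_i:=\#\{j\in\mathbb Z_N:\rho(\mathbf y_i,\mathbf y_j)\le1\}$, so that $\sum D_i=N^2p_B$. We use the random set from the standard proof of the Caro–Wei bound [10]. Order $\mathbb Z_N$ uniformly at random, and let $I$ consist of the indices $i$ that come first among the $D_i$ indices just counted. Then $\Pr(i\in I)=1/D_i$, and the points $\mathbf y_i$, $i\in I$, are distinct and separated.

We begin with three lemmas for Theorem 1. The first uses a covering argument of the kind found in [8,9].

**Lemma A1.** *For an integer $\ell\ge1$ and $i\in\mathbb Z_N$, let $U_i:=\{j:\rho(\mathbf x_i,\mathbf x_j)\le1,\ |z_j|\le\ell/2\}$. Then*
$$\sum_{j\in U_i}\frac1{D_j}\le2^m\ell\tag{A2}$$
*and*
$$\sqrt{p_A}\le\sqrt{2^m\ell\,p_B}+\frac{4\kappa s^2}{\ell^2}.\tag{A3}$$

**Proof.** The points $\mathbf y_j$, $j\in U_i$, lie in a union of $2^m\ell$ closed unit cubes. If a cube contains $k$ of them, counted with multiplicity, then each has $D_j\ge k$. This gives (A2).

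Put $U:=\{j:|z_j|\le\ell/2\}$ and $F:=2^m\ell N^2p_B$. Since $D_i/D_j+D_j/D_i\ge2$, symmetry and (A2) yield
$$\sum_{i\in U}\#U_i\le\sum_{i\in U}\sum_{j\in U_i}\frac{D_i}{D_j}\le F.$$
For every $i\in\mathbb Z_N$, the Cauchy–Schwarz inequality gives
$$(\#U_i)^2\le\sum_{j\in U_i}D_j^{-1}\sum_{j\in U_i}D_j\le F.$$
With $b:=N-\#U$, it follows that $N^2p_A\le F+2b\sqrt F+b^2$. By (A1), $b\le4\kappa Ns^2/\ell^2$, and (A3) follows. □

For $t>0$, let $\theta(t):=\sum_{k\in\mathbb Z}e^{-tk^2}$.

**Lemma A2.** *Every separated set $S\subset\mathbb R^d$ satisfies $\sum_{\mathbf w\in S}e^{-t|\mathbf w|^2}\le\theta(t)^d$.*

**Proof.** First consider $S\subset\mathbb R$. Let $c$ be the point of $S$ in $[-1/2,1/2]$ if there is one, and let $c=1/2$ otherwise. Since consecutive gaps exceed 1, the points of $S$ can be moved toward the origin onto distinct points of $c+\mathbb Z$. By Poisson summation,
$$\sum_{w\in S}e^{-tw^2}\le\sum_{k\in\mathbb Z}e^{-t(k+c)^2}=\sqrt{\pi/t}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/t}\cos(2\pi jc)\le\theta(t).$$

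Let $G(x)$ be the supremum of $\sum e^{-tw^2}$ over the separated subsets of $(-\infty,x-1)$, and set $J(x):=[G(x),G(x)+e^{-tx^2})$. Adjoining $x$ to such a subset shows that $J(x)\subset[0,\theta(t)]$. It also shows that $G(x')\ge G(x)+e^{-tx^2}$ for $x'>x+1$. Hence, for separated $S\subset\mathbb R^d$, the boxes $J(w_1)\times\dots\times J(w_d)$, $\mathbf w\in S$, are disjoint subsets of $[0,\theta(t)]^d$. Comparing volumes proves the lemma. □

**Lemma A3.** *If $M\ge1$ of the templates $\mathbf y_i$ are pairwise unmatched, then*
$$(M/N_*)^{2/d}\le n/M+r^2/12.$$

**Proof.** The unit cubes centered at these templates are disjoint. By (A1), the integral of $|\mathbf w|^2$ over their union is at most $dns^2+Md/12$. Among sets of volume $M$, this integral is smallest for the ball centered at the origin, where it equals $\frac{Md}{d+2}(M/\omega_d)^{2/d}$. Dividing by $Mds^2$ gives the claim. □

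**Proof of Theorem 1.** Put $\sigma:=\sqrt\kappa\,s\ge1$ and $a:=2^mp_B$. If $a\ge1$, then (2) follows from $p_A\le1$. Otherwise, $\ell_0:=(16\sigma^2)^{2/5}a^{-1/5}>3$, so $\ell:=\lceil\ell_0\rceil\le4\ell_0/3$. Then (A3) gives
$$p_A\le\big(\sqrt{4/3}+1/4\big)^2(4\sigma a)^{4/5}\le6(\sigma a)^{4/5},$$
which is (2).

Choose $t$ so that the discrete Gaussian law $e^{-tk^2}/\theta(t)$ has second moment $s^2$. By Gibbs' inequality, this law attains $h(r)=ts^2+\log\theta(t)$. We apply Lemma A2 to $\{\mathbf y_i:i\in I\}$ and take expectations. Two applications of the arithmetic–geometric mean inequality, together with (A1), give
$$\theta(t)^d\ge\sum_i\frac{e^{-t|\mathbf y_i|^2}}{D_i}\ge\frac{Ne^{-td\kappa s^2}}{(\prod_iD_i)^{1/N}}\ge\frac{e^{-td\kappa s^2}}{p_B}.$$
Since $\kappa\ge1$ and $\theta(t)\ge1$, this proves (3).

When $B>0$, we have
$$\frac AB\le\Big(1+\frac N{2B}\Big)\frac{p_A}{p_B}.\tag{A4}$$
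For fixed $m$ and $r$, (3) shows that $N/B\to0$ uniformly over normalized series as $N\to\infty$. Thus (2), (3) and (A4) imply (4). The last assertion follows from Lemma A3 with $M=N$. □

The constructions for Theorem 2 use integer series. If a nonconstant integer series has mean square less than $s^2$, then centering it and scaling it to variance $s^2$ places distinct values more than 1 apart. Its templates then match exactly when they are equal.

We obtain such series by the Euler circuit method of de Bruijn and Good [11,12]. For a finite set $W\subset\mathbb Z^d$, consider the directed graph formed by the arcs from $(w_1,\dots,w_m)$ to $(w_2,\dots,w_d)$, one for each $\mathbf w\in W$.

**Lemma A4.** *Suppose that $W$ is invariant under cyclic rotation and that its graph is weakly connected. Then there is a sequence of period $\#W$ in which each element of $W$ occurs once per period as a template of length $d$. This sequence has segments of every length whose mean square is at most the average of $w_1^2$ over $W$.*

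**Proof.** Rotation maps the arcs entering a vertex bijectively onto those leaving it. The graph therefore has an Euler circuit, which spells out the sequence. The last statement follows by averaging over the starting point of the segment. □

Until the end of the proof of Theorem 2, the positive constants $c$ and $C$ depend only on $m$ and $\epsilon$, and $s$ is sufficiently large in terms of these parameters.

Choose $\eta\in(0,1)$ with $(1-\eta)^{d/2}>1-\epsilon$, and let
$$W:=\{\mathbf w\in\mathbb Z^d:|\mathbf w|^2\le(1-\eta)(d+2)s^2\},\qquad L:=\lceil s\sqrt{d+2}\,\rceil.$$
All coordinates in $W$ have absolute value less than $L$. Appending zeros leads from any vertex to the zero vertex, so Lemma A4 applies. By Riemann sums, $\#W\sim(1-\eta)^{d/2}N_*$, and the average of $w_1^2$ is asymptotic to $(1-\eta)s^2$. Hence
$$\#W\ge(1-\epsilon)N_*,$$
and the periodic sequence has segments of every length with mean square at most $(1-\eta/2)s^2$. We call these *background segments*.

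**Lemma A5.** *If $3\le N\le(1-\epsilon)N_*$, then $H(N,m,r)\ge\log(N\min\{N,s\})-C$.*

**Proof.** Since $H(N,m,r)\ge0$, we may assume that $N$ exceeds a large constant. Put $N':=N-d-1$ and $\ell:=\lfloor s/3\rfloor$. Our series consists of $d+1$ copies of an integer $b$, followed by a segment that avoids $b$ and has $N'$ templates of length $d$, all distinct. The only match of length $d$ is then $\mathbf y_1=\mathbf y_2$, so $B=1$.

Suppose first that $N'>d\ell^d$. Take $b=L$ and a background segment, whose templates are distinct because $N'\le\#W$. The sum of squares is at most $(d+1)L^2+(1-\eta/2)ns^2<ns^2$. The segment's templates of length $m$ take at most $(2L)^m$ values. By convexity,
$$A\ge\frac{N'}2\Big(\frac{N'}{(2L)^m}-1\Big)\ge cNs.$$

Now suppose that $N'\le d\ell^d$. Let $a\le\ell$ be the least positive integer with $da^m\ell\ge N'$. Let $V$ consist of the vectors with one entry in $\{a,\dots,a+\ell-1\}$ and the other $m$ entries in $\{0,\dots,a-1\}$, so that $\#V=da^m\ell$. Rotations lead from every vertex of its graph to a vertex in $\{0,\dots,a-1\}^m$. From there, appending $a$ and then $m$ zeros leads to the zero vertex. Lemma A4 thus supplies the required segment, and we take $b=-1$. All entries have absolute value less than $s$.

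Every $d$th entry of the segment is at least $a$, and its other entries are smaller. Hence at least $K:=\lfloor N'/d\rfloor$ of the templates $\mathbf x_i$ lie in $\{0,\dots,a-1\}^m$, and
$$A\ge\frac K2\Big(\frac K{a^m}-1\Big).$$
If $a=1$, this is at least $cN^2$. If $a\ge2$, then $a^m\le2^m(a-1)^m<2^mN'/(d\ell)$, and it is at least $cNs$. □

**Lemma A6.** *If $N\ge N_*$, then $H(N,m,r)\ge(1+m/5)\log s-C$.*

**Proof.** Set
$$\ell:=\lceil s^{1+m/5}\rceil,\qquad K:=\Big\lfloor\frac{\eta Ns^2}{10\ell^2}\Big\rfloor.$$
For large $s$, we have $L\le\ell$, $Kd\le N$, and $K\ge cNs^{-2m/5}>\ell$.

Begin the series with $K$ blocks, each consisting of $m$ zeros and one spike. The spikes run cyclically through $L,\dots,L+\ell-1$. Complete the series with a background segment. The sum of squares is at most $4K\ell^2+(1-\eta/2)ns^2<ns^2$.

Each $\mathbf y_i$ with $i\le Kd$ contains exactly one spike. An equal template must have the same spike value in the same position, so $\mathbf y_i$ equals at most $K/\ell$ other templates. Each remaining $\mathbf y_i$ contains no spike and equals at most $N/\#W$ others. Since $K>\ell$, some block is repeated. Therefore
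$$0<2B\le\frac{dK^2}\ell+\frac{N^2}{\#W}\le CN^2s^{-m-1}.$$
The runs of zeros give $A\ge K(K-1)/2\ge cN^2s^{-4m/5}$. Thus $A/B\ge cs^{1+m/5}$. □

**Proof of Theorem 2.** The lower bounds are Lemmas A5 and A6. In case (i), a background segment of length $n$ gives a series with $B=0$.

For the upper bounds, take any normalized series and delete one index from each pair counted by $B$. At most $B$ indices are deleted, and the remaining $\mathbf y_i$ are pairwise unmatched.

(i) The deleted indices contribute at most $BN$ to $A$. Assign every other pair counted by $A$ to an endpoint $i$ with the larger value of $|z_i|$. The partners assigned to $i$ have their templates $\mathbf y_j$ in a union of at most $2^m(2|z_i|+1)$ unit cubes, with at most one in each cube. By (A1) and $\kappa\le d$,
$$A\le BN+2^m\sum_i(2|z_i|+1)\le BN+CNs.$$
Together with $A\le N^2$ and $B\ge1$, this gives $A/B\le CN\min\{N,s\}$.

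(ii) Choose $\delta\in(0,1)$ with $\big((1-\delta)(1+\epsilon)\big)^{2/d}>1/(1-\delta)$. If $B<\delta N$, then Lemma A3, applied to the remaining templates, gives
$$\big((1-\delta)(1+\epsilon)\big)^{2/d}\le\frac\kappa{1-\delta}+\frac{r^2}{12}.$$
This is false for small $r$, because $\kappa\le1+m/N_*\to1$. Hence $B\ge\delta N>0$.

Since $N\ge s$, (1) gives $\kappa h(r)\le\log s+C$, so $p_B\ge cs^{-d}$ by (3). Now (A4) and (2) yield
$$A/B\le Cs^{4/5}p_B^{-1/5}\le Cs^{1+m/5}.\qquad\square$$

For Theorem 3, we need to realize a prescribed distribution of templates. Given a probability measure $\mu$ on $\mathbb R^d$, let $p_B(\mu)$ be the probability that two independent samples satisfy $\rho\le1$. Let $p_A(\mu)$ be the same probability for their first $m$ coordinates.

**Lemma A7.** *If $\mu$ has finite support, is invariant under cyclic rotation, and satisfies $\int w_1^2\,d\mu<s^2$, then*
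$$\liminf_{N\to\infty}H(N,m,r)\ge\log\frac{p_A(\mu)}{p_B(\mu)}.$$

**Proof.** For each $\mathbf w$ in the support, write $\lfloor\mu(\mathbf w)(n-1)/d\rfloor$ consecutive copies of $\mathbf w$. Concatenate these stretches, pad with zeros to length $n-1$, and append an entry $b$. The variance is below $s^2$ at $b=0$ and tends to infinity with $b$, so we can make it equal to $s^2$. Centering does not change the matches.

All but a bounded number of templates lie inside a single stretch. By rotation invariance, the empirical distribution of the uncentered $\mathbf y_i$ tends to $\mu$ in total variation. Thus $2A/N^2\to p_A(\mu)$ and $2B/N^2\to p_B(\mu)>0$. □

**Proof of Theorem 3.** We prove (5) first, and then the two bounds on $H(m,r)$.

*Bounds on $\gamma$.* A cube of side 2 contains at most $2^m$ points of a separated set. Hence
$$e(S,T)\le\min\{\#S\,\#T,\ 2^m\#S,\ 2^m\#T\}.\tag{A5}$$
The geometric mean with weights $1/5,2/5,2/5$ gives $\lambda_m\le2^{4m/5}$.

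Next let $S=\{-1,1\}^m$, and let $T_k$ consist of the points of $\{-2,0,2\}^m$ with exactly $k$ nonzero entries. Then $\#T_k=\binom mk2^k$ and $e(S,T_k)=2^{m-k}\#T_k$. Therefore
$$(m+1)\lambda_m^{5/2}\ge2^{-3m/2}\sum_{k=0}^m\binom mk2^k2^{5(m-k)/2}=(2+2^{-1/2})^m,$$
which proves (5).

*Upper bound on $H(m,r)$.* In this part, constants depend only on $r$. Let $N\ge m$, so that $\kappa\le2$ and $p_B\ge p_0:=e^{-2dh(r)}$. Let $J$ be the least integer with $4^J\ge2s^2/p_0$, and put $\tau:=2^{-m-J-1}p_0$. Both $J$ and $\log(1/\tau)$ are $O(m)$.

We count the $N^2p_A$ ordered pairs with $\rho(\mathbf x_i,\mathbf x_j)\le1$. By (A1), at most $p_0N$ indices have $|z_j|>2^J$. By (A2), each $\mathbf x_i$ matches at most $p_0N$ indices with $|z_j|\le2^J$ and $D_j\le\tau N$. Discarding both kinds of indices loses at most $4p_0N^2$ ordered pairs.

Divide the other indices into $O(m^2)$ dyadic classes. A class $U$ is specified by $D\le D_i<2D$, with $D$ a power of two, and by $2^{k-1}<|z_i|\le2^k$, with $0\le k\le J$. For $k=0$, the latter condition is replaced by $|z_i|\le1$. From $\sum D_i=N^2p_B$ and (A1),
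$$D\,\#U\le N^2p_B,\qquad 4^{k+1}\#U\le32Ns^2.$$
Split $U$ into $2^{k+1}$ parts $U^a$, in each of which $z_i$ lies in an interval of length 1. The points $\mathbf x_i$, $i\in I\cap U^a$, are distinct and separated, because their last coordinates $z_i$ match while the $\mathbf y_i$ do not. By concavity,
$$\begin{aligned}
D\,\mathrm E\Big[\sum_a\big(\#(I\cap U^a)\big)^{3/5}\Big]&\le D\,2^{2(k+1)/5}(\#U/D)^{3/5}\\
&=(D\,\#U)^{2/5}(4^{k+1}\#U)^{1/5}\le2N(sp_B)^{2/5}.
\end{aligned}\tag{A6}$$

Let $I'$ be an independent copy of $I$. For classes $U$ and $U'$ with parameters $D$ and $D'$, the number of matched pairs in $U\times U'$ equals
$$\mathrm E\Big[\sum_{i\in I\cap U}\ \sum_{j\in I'\cap U'}D_iD_j\,\mathbf 1\{\rho(\mathbf x_i,\mathbf x_j)\le1\}\Big].$$
We bound $D_iD_j$ by $4DD'$ and apply the definition of $\lambda_m$ to each pair of parts. By independence and (A6), the result is at most $16\lambda_mN^2(sp_B)^{4/5}$. Summing over pairs of classes, and using $p_0\le p_B\le1\le\lambda_m$, we obtain
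$$p_A\le Cm^4\lambda_m\,p_B^{4/5}.$$
Letting $N\to\infty$ in (3) and (A4) gives
$$H(m,r)\le\gamma m+\frac{(m+1)h(r)}5+\log(Cm^4).\tag{A7}$$

*Lower bound on $H(m,r)$.* Fix $0<\delta<1/200$. Choose separated sets in some dimension $k$ whose ratio in the definition of $\lambda_k$ exceeds $e^{(\gamma-\delta/2)k}$. Take their $\lfloor m/k\rfloor$-fold Cartesian powers and pad with zero coordinates. For large $m$, this gives separated sets $S,T\subset\mathbb R^m$, with coordinates bounded independently of $m$, such that
$$\Lambda:=\frac{e(S,T)}{(\#S\,\#T)^{3/5}}\ge e^{(\gamma-\delta)m}.$$
By (A5), $\Lambda\le2^m(\#S)^{-1/5}$, and the same holds for $T$. With (5), this gives $\#S,\#T\le e^{1.51m}$.

Truncating the discrete Gaussian gives a finitely supported law with second moment below $s^2$ and entropy above $h(r)-\delta/2$. Take all permutations of a word of length $d$ whose letter frequencies approach this law, and multiply them by a fixed factor slightly greater than 1. For large $m$, we obtain a separated, rotation-invariant set $W_0$ with bounded coordinates and mean square at most some fixed $s_1^2<s^2$. Stirling's formula gives
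$$\#W_0\ge e^{(h(r)-\delta)d}.$$
Since $r\le1/2$, the uniform law on $\{-2,\dots,2\}$ shows that $h(r)\ge\log5$. Hence $\#W_0\ge e^{1.6m}$, and
$$\alpha:=(\#S/\#W_0)^{2/5},\qquad\beta:=(\#T/\#W_0)^{2/5}$$
both tend to zero as $m\to\infty$.

Let $R$, independent of $m$, bound the absolute values of all coordinates in $W_0$, $S$ and $T$. Let $W_S$ consist of the rotations of $(\mathbf x,R+2j)$ for $\mathbf x\in S$ and $1\le j\le\lceil\alpha^{-1/2}\rceil$. Let $W_T$ consist of the rotations of $(\mathbf x,-R-2j)$ for $\mathbf x\in T$ and $1\le j\le\lceil\beta^{-1/2}\rceil$. Each new vector has exactly one entry of absolute value at least $R+2$. Comparing the position and value of this entry, and then the other entries, shows that $W_0\cup W_S\cup W_T$ is separated.

Let $\mu$ spread the masses $1-\alpha-\beta$, $\alpha$ and $\beta$ uniformly over $W_0$, $W_S$ and $W_T$, respectively. For large $m$,
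$$\int w_1^2\,d\mu\le s_1^2+(\alpha+\beta)R^2+O(1/d)<s^2.$$
Since the support is separated,
$$p_B(\mu)\le\frac1{\#W_0}+\frac{\alpha^{5/2}}{\#S}+\frac{\beta^{5/2}}{\#T}=\frac3{\#W_0}.$$
The unrotated vectors of $W_S$ and $W_T$ give
$$p_A(\mu)\ge\frac{\alpha\beta\,e(S,T)}{d^2\,\#S\,\#T}=\frac{\Lambda}{d^2(\#W_0)^{4/5}}.$$
By Lemma A7,
$$H(m,r)\ge(\gamma-\delta)m+\frac{(h(r)-\delta)d}5-\log(3d^2).$$
Divide by $m$, let $m\to\infty$, and then let $\delta\to0$. Together with (A7), this proves the theorem. □

## References

1. Richman, J.S.; Moorman, J.R. Physiological time-series analysis using approximate entropy and sample entropy. *Am. J. Physiol. Heart Circ. Physiol.* **2000**, *278*, H2039–H2049.
2. Pincus, S.M. Approximate entropy as a measure of system complexity. *Proc. Natl. Acad. Sci. USA* **1991**, *88*, 2297–2301.
3. Liu, W.; Jiang, Y.; Xu, Y. A super fast algorithm for estimating sample entropy. *Entropy* **2022**, *24*, 524.
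4. Information-theoretical analysis of statistical measures for multiscale dynamics. *arXiv* **2023**, arXiv:2301.01930.
5. Lake, D.E. Renyi entropy measures of heart rate Gaussianity. *IEEE Trans. Biomed. Eng.* **2006**, *53*, 21–27.
6. Lutwak, E.; Yang, D.; Zhang, G. Moment-entropy inequalities for a random vector. *IEEE Trans. Inf. Theory* **2007**, *53*, 1603–1607.
7. Bunte, C.; Lapidoth, A. Maximum Rényi entropy rate. *IEEE Trans. Inf. Theory* **2016**, *62*, 1193–1205.
8. Alon, N.; Yuster, R. The 123 theorem and its extensions. *J. Combin. Theory Ser. A* **1995**, *72*, 322–331.
9. Li, J.; Madiman, M. A combinatorial approach to small ball inequalities for sums and differences. *arXiv* **2016**, arXiv:1601.03927.
10. Alon, N.; Spencer, J.H. *The Probabilistic Method*, 4th ed.; Wiley: Hoboken, NJ, USA, 2016.
11. de Bruijn, N.G. A combinatorial problem. *Proc. K. Ned. Akad. Wet.* **1946**, *49*, 758–764.
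12. Good, I.J. Normal recurring decimals. *J. Lond. Math. Soc.* **1946**, *21*, 167–169.
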